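# The Minimal Fréchet Bias in Procrustes Wasserstein Recovery of Latent Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the bias can be when a Gaussian distribution on $\mathbb R^d$ is recovered, up to an orthogonal transformation, from $n$ observations. Bias means the Procrustes Wasserstein distance from the Fréchet mean of the estimator to the truth. For all $n\ge1$ and $d\ge 2$, we show that the smallest worst-case relative bias of a Gaussian-valued estimator has order $\min\{1,\sqrt{d/n}/\log d\}$. The lower bound places no restriction on the variance. Hence, for $n\ge d$, the bias of the empirical estimator can be reduced by a factor of order $\log d$ and no more. Exact unbiasedness is impossible even for estimators with non-Gaussian values.

## 1 Introduction

When data are recorded in an unknown frame, their distribution can only be recovered up to an isometry. The Procrustes Wasserstein distance is the natural loss for this task. Meugang Toukam [1] computed it for Gaussian distributions (see also [2]) and set the goal of finding an estimator of a latent Gaussian that is unbiased in the metric sense. That paper identifies the Fréchet mean of the empirical estimator and observes that it is asymptotically unbiased in fixed dimension. We determine how far this conclusion can be improved.

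The bias of sample eigenvalues is classical [3], and a related bias occurs in shape spaces [4]. Hoeffding [5] observed that an estimator confined to the range of a parameter typically cannot be exactly unbiased when the boundary of that range is attained. His argument gives no rate. Other obstructions concern exact local unbiasedness [6], or show that a small bias forces a large variance [7, 8]. In high dimension, the literature concentrates on the risk: see Kong and Valiant [9] for covariance spectra, and [10, 11] for recent lower bounds in the quantum analogue. Lower bounds on the risk do not bound the bias from below. Indeed, Proposition 2 shows that for $n\ge d$ an unconstrained statistic can have arbitrarily small bias on a compact set of positive definite covariances.

We use the fact that an estimator of a Gaussian class takes values in a cone, and we replace closeness of likelihoods in total variation by pointwise domination. The contributions are the following.

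- **Lower bound on the bias.** Every Gaussian-valued estimator has worst-case relative bias at least $c\min\{1,\sqrt{d/n}/\log d\}$, whatever its variance.
- **Non-Gaussian estimators.** No estimator with values in the whole Procrustes Wasserstein space is exactly unbiased when $d\ge2$.
- **Application to recovery.** An explicit estimator attains the lower bound over all covariance matrices. Uniform asymptotic unbiasedness by Gaussian-valued estimators is therefore possible exactly when $n\gg d/\log^2d$. The empirical estimator needs $n\gg d$.

Priors with matching moments are a standard tool for risk bounds [12, 13]. The additional work here is to control their likelihoods on every event, however rare, because an estimator of unrestricted variance can exploit rare events.

## 2 Reminder: Procrustes Wasserstein distance, Fréchet means and Gaussian matrices

Throughout, $c$ and $C$ are positive absolute constants, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

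### 2.1 The distance between Gaussian distributions

For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ with centered versions $\bar\mu,\bar\nu$, put
$$\bar d(\mu,\nu)=\min_{\theta\in O(d)}W_2(\theta_\#\bar\mu,\bar\nu).$$
Let $\gamma_\Sigma=\mathcal N(0,\Sigma)$, and let $s(\Sigma)$ be the ordered vector of square roots of the eigenvalues of $\Sigma$. It belongs to the cone
$$\mathcal C=\{x\in\mathbb R^d:0\le x_1\le\dots\le x_d\}.$$
By [1, Theorem 3], $\bar d(\gamma_\Sigma,\gamma_{\Sigma'})=|s(\Sigma)-s(\Sigma')|$. We thus identify Gaussian classes with points of $\mathcal C$. In particular, $\bar d(\gamma_\Sigma,\delta_0)=\sqrt{\operatorname{tr}\Sigma}$.

### 2.2 The statistical model

In [1] one observes independent centered Gaussian vectors after an unknown orthogonal transformation. Absorbing this transformation into the covariance, we observe independent $r_1,\dots,r_n\sim\gamma_\Sigma$. Let $X$ be the $d\times n$ matrix with these columns, and let $\hat\Sigma=XX^\top/n$.

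A *Fréchet mean* of a random measure $\hat\mu$ is a minimizer of $\mu\mapsto\mathbb E\,\bar d^2(\mu,\hat\mu)$, this function being assumed finite. A *Gaussian-valued estimator* is a measurable function $T(X)\in\mathcal C$. If $T$ is square integrable, its Fréchet mean among Gaussian classes is $\mathbb E_\Sigma T$, as in [1, Proposition 3]. By Gelbrich's inequality [14], this class is also a minimizer among all measures.

### 2.3 Facts on matrices

We use the following standard facts [15, 16].

**(F1)** The unit sphere of $\mathbb R^k$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^k$ points. For symmetric $H$, we have $\|H\|\le2\max|u^\top Hu|$ over a $1/4$-net. Also $\mathbb P(|\chi_d^2/d-1|>1/4)\le2e^{-d/128}$.

**(F2)** For $p\ge k$, the singular values of a standard Gaussian $p\times k$ matrix are within $\sqrt k+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

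**(F3)** (Ostrowski.) For symmetric $D$ and square $S$, the $i$-th ordered eigenvalue of $SDS^\top$ is that of $D$ multiplied by a number between the extreme eigenvalues of $S^\top S$.

## 3 The minimal Fréchet bias

**Mathematical Formulation.** For a Gaussian-valued estimator $T$, define
$$b(T)=\sup_{\Sigma\succeq0,\ \Sigma\ne0}\frac{|\mathbb E_\Sigma T-s(\Sigma)|}{\sqrt{\operatorname{tr}\Sigma}},\qquad B(n,d)=\inf_Tb(T).$$
We set $b(T)=\infty$ if some expectation is infinite. Randomization does not help, since $\mathcal C$ is convex. Observations can be discarded, so $B(n,d)$ is nonincreasing in $n$. For $d=1$, a multiple of $\hat\Sigma^{1/2}$ is unbiased.

**Theorem 1.** *For all $n\ge1$ and $d\ge2$,*
$$c\min\Big\{1,\frac{\sqrt{d/n}}{\log d}\Big\}\le B(n,d)\le C\min\Big\{1,\frac{\sqrt{d/n}}{\log d}\Big\}.$$
*The upper bound is attained by a square integrable estimator.*

The lower bound is proved in Section 4 and the upper bound in Section 6. We first give two points of comparison.

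**Proposition 1.** *For $d\ge2$, the estimator $T=s(\hat\Sigma)$ of [1] has $b(T)\asymp\min\{1,\sqrt{d/n}\}$.*

*Proof.* We have $b(T)\le2$, because $\mathbb E|T|^2=\operatorname{tr}\Sigma$. If $n<d/2$, at least half the coordinates of $T$ vanish, and $\Sigma=I$ gives $b(T)\ge1/\sqrt2$.

Let $n\ge d/2$. Write $X=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and put $u=s(ZZ^\top/n)$ and $\Delta=\max_i|u_i-1|$. By (F2), $\|\Delta\|_{L^6}\le C\sqrt{d/n}$. By (F3), $|T-s(\Sigma)|\le\Delta\sqrt{\operatorname{tr}\Sigma}$, which gives the upper bound. Next,
$$\frac{d(d+1)}n=\mathbb E\sum_i(u_i^2-1)^2\le\big(\mathbb E|u-\mathbf 1|^2\big)^{1/2}\big(d\,\mathbb E[\Delta^2(2+\Delta)^4]\big)^{1/2},$$
so $\mathbb E|u-\mathbf 1|^2\ge cd^2/n$. Each $u_i$ has variance at most $1/n$ by the Gaussian Poincaré inequality. Hence $|\mathbb Eu-\mathbf 1|^2\ge(cd^2-d)/n$. This proves the lower bound for large $d$, and Theorem 1 covers bounded $d$. ∎

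**Proposition 2.** *Let $n\ge d$, let $\Theta$ be a compact set of positive definite matrices, and let $\varepsilon>0$. Some bounded statistic $T$ with values in $\mathbb R^d$ satisfies $\sup_\Theta|\mathbb E_\Sigma T-s(\Sigma)|\le\varepsilon$.*

*Proof.* Suppose a signed measure $\nu$ on $\Theta$ annihilates $\Sigma\mapsto\mathbb E_\Sigma f$ for every bounded $f$. Then
$$\int(\det\Sigma)^{-n/2}e^{-\operatorname{tr}(\Sigma^{-1}S)/2}\,d\nu(\Sigma)=0\quad\text{for all }S\succ0.$$
Uniqueness of Laplace transforms gives $\nu=0$. By the Hahn–Banach theorem, these expectations are dense in $C(\Theta)$. Approximate each coordinate of $s$. ∎

For $n\ge d$, our lower bound uses only covariances with $\frac12I\preceq\Sigma\preceq2I$. In that range it is therefore caused entirely by the requirement that the output be a Gaussian class.

## 4 Study of the lower bound

### 4.1 Domination of mixtures

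For a probability measure $\pi$ on covariance matrices, let $P_\pi$ be the corresponding mixture law of $X$.

**Lemma 1.** *Let $\ell$ be a linear form of norm one that is nonnegative on $\mathcal C$. Let $\pi_0,\pi_1,\pi_2$ be carried by covariances of trace at most $\tau$, and assume that, as measures,*
$$P_{\pi_1}\le AP_{\pi_0}+\delta P_{\pi_2}.$$
*Suppose that $\ell(s(\Sigma))$ is zero under $\pi_0$, at least $\alpha$ under $\pi_1$, and at most $\beta$ under $\pi_2$. Then*
$$B(n,d)\ge\frac{\alpha-\delta\beta}{(1+A+\delta)\sqrt\tau}.$$

*Proof.* Integrate the nonnegative function $\ell(T)$. With $b=b(T)\sqrt\tau$, we obtain $\alpha-b\le Ab+\delta(\beta+b)$. ∎

This already settles bounded dimensions. Let $p_h$ be the density of $X$ when $\Sigma^{-1}=I+he_1e_1^\top$. For $h=1/(2\sqrt n)$,
$$p_h=\Big(1+\frac{h^2}{1+2h}\Big)^{n/4}\sqrt{p_0p_{2h}}\le2\sqrt{p_0p_{2h}}\le8p_0+\tfrac18p_{2h}.$$
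Take $\ell(x)=(x_d-x_1)/\sqrt2$. Since $t/4\le1-(1+t)^{-1/2}\le t/2$ on $[0,1]$, we may use $\alpha=h/(4\sqrt2)$, $\beta=h/\sqrt2$ and $\tau=d$. Thus
$$B(n,d)\ge c/\sqrt{nd}\qquad(d\ge2).\tag{1}$$

### 4.2 A path of spectra with constant moments

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. For integers $K\ge2$ and $m\ge2K^3$, there are an integer $M\in[m,3m]$ and a smooth path $\lambda:[0,1]\to[0,1]^M$ with $|\dot\lambda_j|\le1$ such that:*

1. *$\sum_j\lambda_j(t)^k$ is constant in $t$ for $1\le k\le K$, and $\sum_j\lambda_j(t)\le m/K^2$;*
2. *exactly $m$ coordinates of $\lambda(0)$ vanish, while all coordinates of $\lambda(1)$ are at least $c_0/K^2$.*

*Proof.* Put $N=3K$. We use nodes $y_0,\dots,y_N$ starting at $x_j=j^2/(2N^2)$, with multiplicities $m_0=m$ and $m_j=\lceil m/j^4\rceil$ for $j\ge1$. Then $M=\sum m_j\le3m$, and
$$\sum_jm_jx_j\le\frac{\pi^2m}{108K^2}+\frac{3K}2\le\frac m{K^2}.$$
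Define a polynomial $\kappa$ of degree $2K-2$ by $\kappa(\sin^2\theta)=(\sin K\theta/(K\sin\theta))^4$. On $[0,1]$ we have $0\le\kappa(y)\le\min\{1,(K^2y)^{-2}\}$. Let the nodes solve
$$m_j\dot y_j=m\,\kappa(y_j)\frac{\omega_j(y)}{\omega_0(y)},\qquad\omega_j(y)=\prod_{i\ne j}(y_j-y_i)^{-1}.$$
The divided difference $\sum_j\omega_jf(y_j)$ vanishes for polynomials $f$ of degree less than $N$. Taking $f(y)=y^{k-1}\kappa(y)$ shows that $\sum m_jy_j^k$ is conserved for $1\le k\le K$.

At the initial point, for $j\ge1$,
$$|\omega_j/\omega_0|=\frac{2\,N!^2}{(N-j)!\,(N+j)!}\le2.$$
Consider the box given by $|y_j-x_j|\le1/(200N^2)$ and $y_0\ge0$. In it, each $|y_i-y_j|$ differs from its initial value by a relative amount at most $1/(50(i-j)^2)$. Hence $|\omega_j/\omega_0|\le3$ there. Also $\kappa(y_j)\le331/j^4$ for $j\ge1$, and $\kappa(y_0)\in[1/2,1]$. So $|\dot y_j|<1000$ and $\dot y_0\ge1/2$ in the box.

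The solution therefore stays in the box until time $t_*=1/(2\cdot10^5N^2)$. At that time all nodes are at least $t_*/2$. Rescale time to $[0,1]$ and list the nodes with their multiplicities. ∎

### 4.3 Case of many observations

**Proposition 3.** *If $d$ is large enough and $n\ge16d$, then $B(n,d)\ge c\sqrt{d/n}/\log d$.*

*Proof.* Put
$$\sigma=\sqrt{d/n}\le\tfrac14,\qquad H=(\hat\Sigma-I)/\sigma,\qquad\mathcal E=\{\|H\|\le24\}.$$
Let $p_\Omega$ be the density of $X$ when $\Sigma^{-1}=\Omega$. We first handle atypical samples.

**Claim 1.** *If $\|\Omega-I\|\le\sigma$, then $1_{\mathcal E^c}\,p_\Omega\le e^{-d}\bar p$, where $\bar p$ is an average of densities $p_{\Omega'}$ with $\|\Omega'-I\|\le2\sigma$.*

Fix a $1/4$-net with at most $9^d$ points. Outside $\mathcal E$, there are a point $u$ of the net and a sign $\epsilon$ with $\epsilon u^\top Hu>12$. Put $\Omega'=\Omega-\epsilon\sigma uu^\top$ and $v=u^\top\Omega^{-1}u$. Then $|v-1|\le2\sigma$ and $v^2\le2$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
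$$\log\frac{p_{\Omega'}}{p_\Omega}=\frac n2\Big(\log(1-\epsilon\sigma v)+\epsilon\sigma u^\top\hat\Sigma u\Big)\ge\frac{n\sigma^2}2(12-2-2)=4d.$$
Sum over $u$ and $\epsilon$. Since $2\cdot9^de^{-4d}\le e^{-d}$, the claim follows.

**The priors.** Apply Lemma 2 with $K=\lceil\log_2d\rceil$ and $m=\lfloor d/3000\rfloor$. For $t\in\{0,1\}$, let $a_1,\dots,a_{2M}$ be the numbers $\pm\sqrt{\lambda_j(t)}$. Given a $d\times2M$ matrix $\Gamma$ with columns $g_j$, set
$$\Omega=I+\frac{\sigma}{48d}\sum_ja_jg_jg_j^\top,\qquad\mathcal G=\Big\{\Gamma:\tfrac14I\preceq\Gamma^\top\Gamma/d\preceq4I\Big\}.$$
On $\mathcal G$ we have $\|\Omega-I\|\le\sigma$, and
$$p_\Omega=p_I\,\chi(\Omega)\exp\Big(-\frac1{96}\sum_ja_jg_j^\top Hg_j\Big),\qquad\chi(\Omega)=(\det\Omega)^{n/2}e^{-n\operatorname{tr}(\Omega-I)/2}.$$
Give $\Gamma$ the density $1_{\mathcal G}/(Z_t\chi(\Omega))$ with respect to the standard Gaussian law, where $Z_t$ is a normalizing constant. Let $\pi_t$ be the law of $\Omega^{-1}$, and let $f_t$ be the density of $P_{\pi_t}$. On $\mathcal E$, Gaussian integration gives
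$$Z_tf_t=p_I\,\Phi_t(H)\,\mathbb Q_{t,H}(\mathcal G),\qquad\Phi_t(H)=\prod_{j=1}^M\det\big(I-\lambda_j(t)(H/48)^2\big)^{-1/2}.$$
Under $\mathbb Q_{t,H}$, the $g_j$ are independent centered Gaussians with covariances $(I+a_jH/48)^{-1}$. These lie between $\frac23I$ and $2I$.

**Comparison of the mixtures.** For a unit vector $v$, (F1) shows that $|\Gamma v|^2/d\in[1/2,5/2]$ except with $\mathbb Q_{t,H}$-probability at most $2e^{-d/128}$. If this holds on a $1/10$-net, the singular values of $\Gamma/\sqrt d$ lie in $[1/2,2]$. Since $2M\le d/500$,
$$\mathbb Q_{t,H}(\mathcal G)\ge1-2\cdot21^{d/500}e^{-d/128}\ge\tfrac12$$
for large $d$. In the power series of $\log\Phi_t$, the first $K$ terms do not depend on $t$. Hence $|\log(\Phi_1/\Phi_0)|\le d^24^{-K}\le1$ on $\mathcal E$.

Thus $Z_0f_0$ and $Z_1f_1$ are within a factor $2e$ of each other on $\mathcal E$. Claim 1 gives $P_{\pi_0}(\mathcal E)\ge1/2$, so integrating over $\mathcal E$ yields $Z_0/Z_1\le4e$. Therefore $f_1\le60f_0$ on $\mathcal E$. Applying Claim 1 on the complement, we obtain
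$$P_{\pi_1}\le60P_{\pi_0}+e^{-d}P_{\pi_2},$$
where $\pi_2$ is carried by covariances with $\|\Sigma^{-1}-I\|\le2\sigma$.

**Separation of the spectra.** Take
$$\ell(x)=\frac1{\sqrt{2m}}\Big(\sum_{i=M+1}^{M+m}x_i-\sum_{i=M-m+1}^{M}x_i\Big).$$
Apply (F3) with $S=(\Gamma^\top\Gamma/d)^{1/2}$ and $D=\operatorname{diag}(a_j)$. Under $\pi_0$, the matrix $\Omega-I$ has $M-m$ eigenvalues of each sign. So all coordinates of $s(\Sigma)$ appearing in $\ell$ equal one, and $\ell(s(\Sigma))=0$.

Under $\pi_1$, it has $M$ eigenvalues of each sign, and the positive ones are at least $c\sigma/K$. So $\ell(s(\Sigma))\ge c\sigma\sqrt d/K$. Under $\pi_2$, we have $\ell(s(\Sigma))\le|s(\Sigma)-\mathbf 1|\le2\sigma\sqrt d$. Lemma 1 with $\tau=2d$ concludes the proof. ∎

### 4.4 Case of few observations

Here we hide many small eigenvalues behind about $10n$ large ones.

**Proposition 4.** *If $d$ is large enough and $d/\log^2d\le n\le d/120$, then $B(n,d)\ge c\sqrt{d/n}/\log d$.*

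*Proof.* Put $K=\lfloor\log n\rfloor$ and $q=\lfloor\sqrt n\rfloor$. We conjugate every covariance by an independent Haar orthogonal matrix. The conditional law of $X$ given the Gram matrix $G=X^\top X/n$ is then the same for all priors. It suffices to prove domination for the laws of $G$.

**The large eigenvalues.** Let $p\ge n$ be an integer and let $b_1,\dots,b_k>0$. On positive definite $n\times n$ matrices, consider the probability density proportional to
$$(\det W)^{(p-n-1)/2}e^{-n\operatorname{tr}W/2}\prod_{j=1}^k\det(W+b_jI)^{-1/2}.\tag{2}$$
It is a mixture of Gram laws of $p$-dimensional covariances $\Sigma\preceq I$ having at least $p-k$ eigenvalues equal to one. Indeed, take $\Sigma^{-1}=I+\sum_jg_jg_j^\top/(nb_j)$, with the standard Gaussian law of the $g_j$ reweighted by $(\det\Sigma)^{n/2}$. The sample then has density proportional to
$$e^{-\operatorname{tr}X^\top X/2}\prod_j\det\big(I+X^\top X/(nb_j)\big)^{-1/2},$$
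and the Wishart formula gives (2).

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Define probability densities
$$w_\pm(W)\propto(\det W)^{(9n-1)/2}e^{-n\operatorname{tr}W/2}\det\big(\mathsf T_K(I+W)\pm I\big)^{-q}.$$
The roots of $\mathsf T_K(1+x)\pm1$ lie in $[-2,0)$, except for one simple root at zero for the minus sign. So $w_+$ has the form (2) with $p=10n$, and $w_-$ has that form with $p=10n-2q$. In both cases at least $10n-2qK\ge9n$ eigenvalues equal one.

Let $\partial$ be the symmetric matrix of differential operators $\partial_{ab}=\frac{1+\delta_{ab}}2\,\partial/\partial W_{ab}$, and let $\partial^k$ be its matrix power. Extended by zero to all symmetric matrices, $w_+$ is of class $C^{K+1}$ with bounded derivatives.

**Claim 2.** *At every point, $\|\partial^{K+1}w_+\|\le2(700n)^{K+1}w_-$.*

Put $\xi=\max\{1,\|W^{-1}\|\}$. We first prove
$$\|\partial^{K+1}w_+\|\le(14n\xi)^{K+1}w_+.\tag{3}$$
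For a matrix function $F$, write $(\partial\cdot F)_{ab}=\sum_c\partial_{ac}F_{cb}$ and $\mathcal DF=(nw_+)^{-1}\partial\cdot(w_+F)$. Then $\partial^kw_+=n^kw_+\mathcal D^kI$.

A *word* is a product $U=R_1\cdots R_k$ of resolvents $(W+bI)^{-1}$ with $b\ge0$. These factors commute, and direct differentiation gives
$$\partial\cdot U=-\frac12\sum_{i=1}^k\Big(\operatorname{tr}(R_1\cdots R_i)\,R_i\cdots R_k+UR_i\Big),\qquad\partial\operatorname{tr}U=-\sum_{i=1}^kUR_i.$$
A *monomial* is a word $U$ multiplied by normalized traces $n^{-1}\operatorname{tr}$ of words. Its degree is its total number of resolvents. Its weight is $2^k$, where $k$ is the length of $U$ alone. The weight of a linear combination is the sum of the weights times the absolute values of the coefficients.

Apply $\mathcal D$ to a monomial of degree at most $K$ and weight $2^k$. The degree increases by at most one, and the resulting terms are as follows.

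- The matrix $n^{-1}\partial\log w_+$ is a combination of $I$ and resolvents whose absolute coefficients sum to at most $5+qK/n\le6$. It contributes weight at most $12\cdot2^k$.
- The trace terms in $n^{-1}\partial\cdot U$ contribute at most $\frac12\sum_{i=1}^k2^{k-i+1}\le2^k$.
- The remaining terms, including the derivatives of the trace factors, contribute at most $(K/n+K2^{K+1}/n^2)2^k\le2^k$.

So $\mathcal D^{K+1}I$ has weight at most $14^{K+1}$. Each of its monomials has norm at most $\xi^{K+1}$, which proves (3).

Next, $w_+\det\psi(W)=Zw_-$ for a constant $Z$, where
$$\psi(x)=\coth^{2q}(K\theta/2)\ge1,\qquad\cosh\theta=1+x.$$
For $x\ge3$ we have $\theta\ge2$, so $\log\psi(x)\le Cn^{-3/2}$. Under $w_-$, the $9n$ unit eigenvalues and (F2) give $W\succeq3I$ with probability tending to one. Hence $Z^{-1}=\int w_-/\det\psi\ge1/2$ for large $n$.

It remains to check that $\max\{1,1/x\}^{K+1}\le50^{K+1}\psi(x)$. This is clear for $x\ge1/50$. For smaller $x$ we use $\theta\le\sqrt{2x}$. If $K^{-4}\le x\le1/50$, then for large $n$,
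$$\log\psi(x)\ge4qe^{-K/5}\ge n^{1/4}\ge(K+1)\log(1/x).$$
If $x<K^{-4}$, then $\coth^2(K\theta/2)\ge2/(K^2x)\ge x^{-1/2}$, so $\psi(x)\ge x^{-q/2}\ge x^{-K-1}$. Applying this inequality to the smallest eigenvalue of $W$ and using (3) proves the claim.

**The small eigenvalues.** Apply Lemma 2 with $m=\lfloor d/6\rfloor$. Put $\varepsilon=e^{-10}/1400$ and
$$Y_t=\frac\varepsilon n\sum_{j=1}^M\lambda_j(t)z_jz_j^\top,\qquad f_t(G)=\mathbb E\,w_+(G-Y_t),$$
where the $z_j\in\mathbb R^n$ are independent standard Gaussians. Then $f_t$ is the Gram density of a prior $\pi_t$. Its covariance has three blocks: the block generating $w_+$, the block $\varepsilon\operatorname{diag}\lambda(t)$, and a zero block. These fit in dimension $d$ because $10n+M\le d$.

With all derivatives evaluated at $G-Y_t$, we have
$$\frac{d}{dt}f_t(G)=-\frac\varepsilon n\sum_j\dot\lambda_j\,\mathbb E\big[z_j^\top(\partial w_+)z_j\big].$$
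Gaussian integration by parts gives, for $1\le k\le K$,
$$\mathbb E\big[z_j^\top(\partial^kw_+)z_j\big]=\mathbb E\operatorname{tr}\partial^kw_+-\frac{2\varepsilon\lambda_j}n\,\mathbb E\big[z_j^\top(\partial^{k+1}w_+)z_j\big].$$
Apply this identity $K$ times. The trace terms cancel in the sum over $j$, because $\sum_j\dot\lambda_j\lambda_j^{k-1}=0$ for $k\le K$. By Claim 2 and $(1400\varepsilon)^{K+1}\le n^{-10}$,
$$\Big|\frac d{dt}f_t(G)\Big|\le n^{-10}\sum_j\mathbb E\big[|z_j|^2w_-(G-Y_t)\big].$$

Now $|z_j|^2\le4ne^{|z_j|^2/(4n)}$. The exponential has expectation at most $\sqrt2$, and reweighting by it multiplies the variance of $z_j$ by $(1-\frac1{2n})^{-1}\le2$. Each summand is therefore at most $6n$ times another mixture of Gram densities. Integrating in $t$ and using $M\le n^2$, we get a prior $\pi_2$ with
$$P_{\pi_1}\le P_{\pi_0}+6n^{-7}P_{\pi_2}.$$
All covariances involved have trace at most $10n+2\varepsilon m/K^2\le11n$.

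**Separation of the spectra.** Let $J=\{d-M+1,\dots,d-M+m-10n\}$, so that $|J|\ge d/13$. Take $\ell(x)=|J|^{-1/2}\sum_{i\in J}x_i$. Under $\pi_0$ the rank is at most $10n+M-m$, so $\ell(s(\Sigma))=0$. Under $\pi_1$ the largest $M$ eigenvalues are at least $\varepsilon c_0/K^2$, so $\ell(s(\Sigma))\ge c\sqrt d/K$. Lemma 1 with $\tau=11n$ and $\beta=\sqrt\tau$ concludes the proof. ∎

### 4.5 Conclusion of the lower bound

Inequality (1) covers bounded $d$. For large $d$, Propositions 3 and 4 leave two ranges, and monotonicity in $n$ covers both. If $d/120<n<16d$, then $B(n,d)\ge B(16d,d)\ge c/\log d$. If $n<d/\log^2d$, then $B(n,d)\ge B(\lceil d/\log^2d\rceil,d)\ge c$. This proves the lower bound in Theorem 1. ∎

## 5 Case of non-Gaussian estimators

One might try to remove the bias by allowing outputs that are not Gaussian. The next theorem rules out exact unbiasedness for these as well. The first step of its proof is an instance of the principle that Fréchet means in a quotient avoid points with extra symmetry; see Huckemann [17] for manifolds.

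**Theorem 2.** *Let $d\ge2$ and $n\ge1$, and let $\Sigma\succ0$ not be a multiple of $I$. No Borel estimator $\hat\mu(X)\in\mathcal P_2(\mathbb R^d)$ has $\gamma_I$ as a Fréchet mean under $I$ and $\gamma_\Sigma$ as a Fréchet mean under $\Sigma$.*

*Proof.* Suppose that $\hat\mu$ has both properties. We may assume that it is centered. Put $F(\mu)=\mathbb E_I\bar d^2(\mu,\hat\mu)$. Let $\varphi\in L^2(\gamma_I;\mathbb R^d)$ be the optimal transport map from $\gamma_I$ to $\hat\mu$. It depends continuously on $\hat\mu$, so it is measurable in the data.

Fix $\theta\in O(d)$ and an event $A$. Let $\varphi_A$ equal $\theta\circ\varphi\circ\theta^{-1}$ on $A$ and $\varphi$ elsewhere. It pushes $\gamma_I$ into the class of $\hat\mu$. Since $\gamma_I$ is orthogonally invariant, $\|\varphi_A-\mathrm{id}\|_{L^2}=\bar d(\gamma_I,\hat\mu)$. Therefore
$$F(\gamma_I)\le F\big((\mathbb E_I\varphi_A)_\#\gamma_I\big)\le\mathbb E_I\|\varphi_A-\mathbb E_I\varphi_A\|_{L^2}^2=F(\gamma_I)-\|\mathbb E_I\varphi_A-\mathrm{id}\|_{L^2}^2.$$
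So $\mathbb E_I\varphi_A=\mathrm{id}$ for every $A$, which forces $\theta\circ\varphi\circ\theta^{-1}=\varphi$ almost surely. Using a countable dense set of $\theta$, we find that $\hat\mu$ is almost surely $O(d)$-invariant. The same holds under $\Sigma$, because the two laws of $X$ are equivalent.

Let $\tilde\gamma$ be the invariant measure with the same radial law as $\gamma_\Sigma$. For invariant $\nu$, the distance $\bar d(\tilde\gamma,\nu)$ is the $W_2$ distance between the radial laws. Hence
$$\bar d(\tilde\gamma,\nu)\le W_2(\gamma_\Sigma,\nu)=\bar d(\gamma_\Sigma,\nu).$$
If equality holds, an optimal pair $(U,V)$ for $(\gamma_\Sigma,\nu)$ lies on a common ray and has monotonically coupled lengths. So $V=k(|U|)U$ for some function $k$.

Choose coordinates in which $\Sigma$ is diagonal and $\Sigma_{11}>\Sigma_{22}$. Whenever $u_1^2>u_2^2$, swapping these two coordinates strictly lowers the density of $U$. Thus $\mathbb E[V_1^2-V_2^2]>0$ unless $V=0$ almost surely. Invariance of $\nu$ leaves only $\nu=\delta_0$.

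Since $\gamma_\Sigma$ is a Fréchet mean under $\Sigma$, equality must hold almost surely for $\nu=\hat\mu$. So $\hat\mu=\delta_0$ almost surely. Its Fréchet means are point masses, a contradiction. ∎

We do not know whether the rate in Theorem 1 extends to this larger class of estimators.

## 6 Application: Recovering a latent Gaussian with minimal bias

### 6.1 The estimator

Write $(n)_k=n(n-1)\cdots(n-k+1)$. Let $e_k$ be the $k$-th elementary symmetric function, applied to the eigenvalues when its argument is a matrix. It is classical that $e_k(XX^\top)/(n)_k$ is unbiased for $e_k(\Sigma)$ when $k\le n$. This normalization undoes a finite free convolution in the sense of [18]. Set
$$\hat Q(z)=\sum_{k=0}^{\min(n,d)}(-1)^k\frac{e_k(XX^\top)}{(n)_k}z^{-2k},\qquad Q_x(z)=\prod_{i=1}^d\Big(1-\frac{x_i^2}{z^2}\Big)\quad(x\in\mathcal C).$$
Put $f_x=\hat Q/Q_x-1$, and define
$$\mathcal R(x,y)=\int_{\mathbb R}|f_x(u+iy)|^2\,du,\qquad\eta(x)=\inf\{y>0:\mathcal R(x,y)<y\}.$$
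The function $f_x$ is rational, has only real poles, and is $O(|z|^{-2})$ at infinity. It lies in the Hardy space $H^2$ of each half-plane $\operatorname{Im}z>y>0$. Thus $\mathcal R(x,y)$ is finite and nonincreasing in $y$. It is continuous in $x$, so $\eta$ is upper semicontinuous.

Enumerate the rational points of $\mathcal C$. Let $T^*$ be the first one with
$$\eta(T^*)<\inf_{\mathcal C}\eta+\sqrt{\operatorname{tr}\hat\Sigma/n},$$
and put $T^*=0$ if $X=0$. The infimum can be taken over rational points, so $T^*$ is well defined and measurable.

### 6.2 Its bias

**Proposition 5.** *For $n\ge1$, $d\ge2$ and every $\Sigma\ne0$, the estimator $T^*$ is square integrable and*
$$\mathbb E_\Sigma|T^*-s(\Sigma)|\le C\,\frac{\sqrt{d/n}}{\log d}\sqrt{\operatorname{tr}\Sigma}.$$

Together with $b(0)=1$, this proves the upper bound in Theorem 1.

*Proof.* Write $s=s(\Sigma)$ and $\tau=\operatorname{tr}\Sigma$. We need a variance estimate and a deterministic stability estimate.

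**Lemma 3.** *If $y\ge10\sqrt{\tau/n}$, then $\mathbb E\,\mathcal R(s,y)\le40\tau/(ny)$.*

*Proof.* We may take $X=\operatorname{diag}(s)Z$ with $Z$ standard Gaussian. For a set $J$ of at most $n$ rows, put $D_J=\det(Z_JZ_J^\top)/(n)_{|J|}$. Gram–Schmidt writes this determinant as a product of independent variables $\chi_n^2,\chi_{n-1}^2,\dots$. It follows that integrating out a row $j\in J$ turns $D_J$ into $D_{J\setminus\{j\}}$, and that
$$\mathbb ED_J^2=\frac{(n+2)(n+1)}{(n+2-k)(n+1-k)},\qquad k=|J|.\tag{4}$$
Let $\Delta_I=\sum_{J\subset I}(-1)^{|I\setminus J|}D_J$ for $|I|\le n$, and $\Delta_I=0$ otherwise. Integrating out any row of $I$ annihilates $\Delta_I$, so these variables are orthogonal. For $|J|\le n$ we have $D_J=\sum_{I\subset J}\Delta_I$. Taking finite differences of (4) in $k$ therefore gives
$$\mathbb E\Delta_I^2=\frac{(k+1)!}{(n)_k}\le2^k,\qquad k=|I|\le n.$$
Define $D_J=\sum_{I\subset J}\Delta_I$ also for $|J|>n$. Then $\|D_J\|_{L^2}\le2^{|J|}$.

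Let $z=u+iy$ and $\rho_j=s_j^2/(z^2-s_j^2)$. Expanding the $D_J$ gives
$$\tilde Q(z):=\sum_JD_J\prod_{j\in J}\Big(-\frac{s_j^2}{z^2}\Big)=Q_s(z)\sum_I\Delta_I\prod_{j\in I}(-\rho_j).$$
The terms with $|J|\le n$ in the first sum form $\hat Q$. From the definition of $\rho_j$ and the identity $\rho_j=\frac{s_j}2\big(\frac1{z-s_j}-\frac1{z+s_j}\big)$, we have
$$\sum_j|\rho_j|\le\frac\tau{y^2},\qquad|\rho|^2\le\frac\tau{y^2}\le\frac n{100},\qquad\int|\rho|^2du\le\frac{\pi\tau}y.$$
Orthogonality, together with $(n)_k\ge(n/e)^k$ and $e_k(|\rho_1|^2,\dots,|\rho_d|^2)\le|\rho|^{2k}/k!$, yields
$$\mathbb E|\tilde Q/Q_s-1|^2\le\sum_{k\ge1}(k+1)\Big(\frac{e|\rho|^2}n\Big)^k\le\frac{6|\rho|^2}n.$$
Put $v=\tau/(n|z|^2)\le1/100$. Since $|Q_s|^{-1}=\prod|1+\rho_j|\le e^{n/100}$,
$$\big\|(\hat Q-\tilde Q)/Q_s\big\|_{L^2}\le e^{n/100}\sum_{k>n}\frac{(2nv)^k}{k!}\le e^{n/100}\sum_{k>n}(2ev)^k\le v.$$
Thus $\mathbb E|f_s(z)|^2\le12|\rho|^2/n+v/50$. Integrating in $u$ proves the lemma. ∎

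**Lemma 4.** *For all $x,x'\in\mathcal C$, we have $|x-x'|\le C\max\{\eta(x),\eta(x')\}\sqrt d/\log d$.*

*Proof.* Fix $y>\max\{\eta(x),\eta(x')\}$. After rescaling we may assume $y=1$, so that $\mathcal R(x,1)<1$ and $\mathcal R(x',1)<1$. Cauchy's formula gives $|f_x|,|f_{x'}|\le(4\pi)^{-1/2}<1/2$ on $\operatorname{Im}z\ge2$.

Let $\xi,\xi'\in\mathbb R^{2d}$ be the increasing arrangements of $(\pm x_j)$ and $(\pm x_j')$. Put
$$D(u)=\#\{j:\xi_j\le u\}-\#\{j:\xi_j'\le u\}.$$
For $\operatorname{Im}z\ge2$,
$$\int\frac{D(u)}{z-u}\,du=\log(1+f_{x'}(z))-\log(1+f_x(z)),$$
because both sides are continuous logarithms of $Q_x/Q_{x'}$ that vanish at infinity. Take imaginary parts on the line $\operatorname{Im}z=2$, and use $|\log(1+f)|\le2|f|$. We obtain
$$\|D*P\|_2\le4/\pi,\tag{5}$$
where $P$ is the Poisson kernel with Fourier transform $e^{-2|\omega|}$.

The next step follows the idea of Rio's comparison of Wasserstein and Zolotarev distances [19]. Let
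$$g(u)=\operatorname{dist}(u,\{D\le0\})-\operatorname{dist}(u,\{D\ge0\}),\qquad\mathcal I=\int Dg.$$
The function $g$ is $1$-Lipschitz and compactly supported. Almost everywhere, $|D(u)|$ counts the indices $j$ for which $u$ lies between $\xi_j$ and $\xi_j'$. On each such interval, $D$ has a constant nonzero sign. Hence
$$\mathcal I\ge\frac14\sum_j(\xi_j-\xi_j')^2=\frac12|x-x'|^2.$$
Since $D$ is integer valued, $\|g\|_1\le\mathcal I$. The Lipschitz property gives $\|g\|_\infty^2\le\|g\|_1$. So $\|g\|_2\le\mathcal I^{3/4}$.

Fix an even probability density $\phi$ with finite variance and Fourier transform supported in $[-1,1]$. Put $\phi_L(u)=L\phi(Lu)$. A primitive $h$ of $g$ satisfies $\|h-h*\phi_L\|_\infty\le C/L^2$. Integrating by parts against the jumps of $D$ gives
$$\Big|\int D\,(g-g*\phi_L)\Big|\le Cd/L^2.$$
By (5) and Plancherel's theorem, $\|D*\phi_L\|_2\le2e^{2L}$. Therefore
$$\mathcal I\le Cd/L^2+2e^{2L}\mathcal I^{3/4},$$
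which implies $\mathcal I\le C(d/L^2+e^{8L})$. Choosing $L=(\log d)/16$ gives $\mathcal I\le Cd/\log^2d$. ∎

We now finish the proof of Proposition 5. For $y\ge10\sqrt{\tau/n}$, Lemma 3 and Markov's inequality give $\mathbb P(\eta(s)>y)\le40\tau/(ny^2)$. Hence $\mathbb E\eta(s)\le14\sqrt{\tau/n}$. By Lemma 4 and the definition of $T^*$,
$$|T^*-s|\le C\frac{\sqrt d}{\log d}\Big(\eta(s)+\sqrt{\operatorname{tr}\hat\Sigma/n}\Big).$$
Taking expectations gives the stated bound. Finally, $\eta(s)\le\max\{1,\mathcal R(s,1)\}$, and $\mathcal R(s,1)$ is a polynomial in $X$. So $T^*$ is square integrable. ∎

**Remark.** Suppose that many independent batches of size $n$ are each summarized by the same Gaussian-valued estimator, and that the summaries are combined by their empirical Fréchet mean. The result converges to $\mathbb E_\Sigma T$. By Theorem 1, its worst-case limiting relative error is at least $c\min\{1,\sqrt{d/n}/\log d\}$. By Proposition 5, a single batch already achieves this order.
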